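# A SHORT CONVERGENCE PROOF FOR THE SUPPORT ESTIMATES OF DISTRIBUTED ITERATIVE THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Fosson, Matamoros, Antón-Haro and Magli for Distributed iterative Thresholding (DiT). On a $d$-regular network with step sizes satisfying $\tau_v\|A_v\|_2^2\le 1$, a single inequality shows that, from time $t=1$ on, the cost never increases and drops by at least a fixed amount whenever the support estimates change. These estimates are therefore eventually constant. The proof needs no alternating minimization, no limit argument for the signal estimates, and no lower bound on their jumps. It also bounds the number of changes and covers the case $\tau_v\|A_v\|_2^2=1$, which the original theorem excludes.

***Index Terms*—** Joint sparsity, distributed algorithms, iterative thresholding, convergence, threshold networks.

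## 1. INTRODUCTION

When the nodes of a network measure sparse signals with a common support, they can cooperate by exchanging support information alone. The DiT algorithm of Fosson *et al.* [1] works in this way: each node thresholds a gradient step, at a level set by the supports of nearby nodes. The main result of [1] states that, on a regular graph and for $\tau_v\|A_v\|_2^2<1$, a cost functional is non-increasing along the iterations and the support estimates converge.

The proof sketched in [1], which is the only earlier one we know of, has two stages. For monotonicity, it builds a surrogate functional of three matrix variables and minimizes it in each variable, with one lemma for each. For convergence, it (i) bounds the decrease of the cost by the increments of the signal estimates; (ii) deduces that these increments tend to zero; and (iii) shows that an entry can leave zero only by a jump of some minimum size. This second stage is the usual argument for hard thresholding [2, 3], and it needs the strict step-size inequality. Lu [3] makes it quantitative in the centralized setting, with a bound on the number of support changes that diverges at the critical step size. Later work treats related but different algorithms: [4] analyzes other thresholding protocols on regular networks, while [5] enforces stabilization by capping the number of switches.

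In this paper, we shorten the first stage and remove the second. On binary vectors, the consensus penalty equals a linear term minus the squared norm of the local support averages. Expanding this square gives monotonicity, with a remainder that is an integer multiple of a fixed positive constant. A non-negative cost can lose that amount only finitely many times, which gives convergence.

The tools are classical. Linearizing a subtracted convex term is the principle of the DC algorithm and the concave-convex procedure [6, 7]. Using a positive quadratic remainder to stop a parallel iteration is the energy method of Goles and coauthors for threshold networks [8, 9]. We share two elementary steps with [1]: the quadratic bound on the residual [2, 10], and the scalar minimization behind [1, Lemma 3] (see also [5, Section 4]). Both are proved below. Our contribution is to observe that the consensus term supplies the rest.

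### 1.1. Notation

For a real number $\xi$, let $\mathbb{1}(\xi)$ be $0$ if $\xi=0$ and $1$ otherwise. On vectors, $\mathbb{1}$ acts entry by entry, so that $\|x\|_0=\sum_i\mathbb{1}(x_i)=\|\mathbb{1}(x)\|_2^2$. For matrices, $\|\cdot\|_2$ is the spectral norm.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and undirected, and the neighborhood $\mathcal N_v$ contains $v$. We call $\mathcal G$ $d$-regular if $|\mathcal N_v|=d$ for all $v$. Given vectors $(a_v)_{v\in\mathcal V}$, we write $\overline{a_v}=|\mathcal N_v|^{-1}\sum_{w\in\mathcal N_v}a_w$, and a double bar means averaging twice. On a $d$-regular graph,

$$\sum_{v}\langle a_v,\overline{b_v}\rangle=\sum_{v}\langle \overline{a_v},b_v\rangle, \tag{1}$$

since both sides equal $\frac1d\sum\langle a_v,b_w\rangle$, summed over the ordered pairs with $w\in\mathcal N_v$.

## 2. SIGNAL MODEL

Node $v$ knows a matrix $A_v\in\mathbb R^{m\times n}$ and a vector $y_v\in\mathbb R^m$. In the model of [1], $y_v=A_vx_v^\star+\eta_v$, where the $x_v^\star$ are sparse with a common support and $\eta_v$ is noise. The analysis does not use this structure, so $A_v$ and $y_v$ may be arbitrary.

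## 3. DISTRIBUTED ITERATIVE THRESHOLDING

Let $\mathcal G$ be $d$-regular, and fix positive parameters $\tau_v$, $\lambda$ and $\mu$. The cost assigned in [1] to $X=(x_v)_{v\in\mathcal V}$, with $x_v\in\mathbb R^n$, is

$$F(X)=\sum_{v}\Big\{\tau_v\|y_v-A_vx_v\|_2^2+\frac{\mu}{d}\sum_{w\in\mathcal N_v}\big\|\mathbb{1}(x_v)-\overline{\mathbb{1}(x_w)}\big\|_2^2+\mu\|x_v\|_0+2\lambda\|x_v\|_1\Big\}. \tag{2}$$

In particular, $F\ge0$.

### 3.1. Algorithm

For $z\in\mathbb R$ and $s\in[0,1]$, define

$$T(z,s)=\begin{cases}z-\lambda\operatorname{sgn}(z)&\text{if }|z|>\lambda+\sqrt{2\mu(1-s)},\\ 0&\text{otherwise.}\end{cases}$$

**Algorithm 1** (DiT [1]). Each node starts from $\hat x_v(0)=0$ and $\hat s_v(0)=(1,\dots,1)^T$. For $t=0,1,\dots$, all nodes compute in parallel:

1. $z_v(t)=\hat x_v(t)+\tau_vA_v^T\big(y_v-A_v\hat x_v(t)\big)$;
2. $\hat x_{v,i}(t+1)=T\big(z_{v,i}(t),\hat s_{v,i}(t)\big)$ for $i=1,\dots,n$;
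3. $\hat s_v(t+1)=\overline{\overline{\mathbb{1}(\hat x_v(t+1))}}$.

We collect the signal estimates in $\hat X(t)=(\hat x_v(t))_{v}$ and the support estimates in $\hat S(t)=(\hat s_v(t))_{v}$.

### 3.2. Convergence

The next statement contains [1, Theorem 1]. The range "$t\in\mathbb N$" there must be read as $t\ge1$, because the cost can increase at $t=0$ (see Section 4).

**Theorem 1.** *Suppose that $\mathcal G$ is $d$-regular and that $\tau_v\|A_v\|_2^2\le1$ for all $v$. For every $t\ge1$,*

$$F(\hat X(t))-F(\hat X(t+1))\ \ge\ \mu\sum_{v}\Big\|\overline{\mathbb{1}(\hat x_v(t+1))}-\overline{\mathbb{1}(\hat x_v(t))}\Big\|_2^2\ \ge\ 0. \tag{3}$$

*Furthermore, $\hat S(t+1)\ne\hat S(t)$ for at most $d^2F(\hat X(1))/\mu$ values of $t\ge1$. Hence $\hat S(t)$ is eventually constant, and so converges.*

*Proof.* Given any $X$, put $u_v=\mathbb{1}(x_v)$ and $c_v=\overline{u_v}$. Every node lies in $d$ neighborhoods, so expanding the square and using (1) gives

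$$\frac1d\sum_v\sum_{w\in\mathcal N_v}\|u_v-c_w\|_2^2=\sum_v\big(\|u_v\|_2^2-2\langle u_v,\overline{c_v}\rangle+\|c_v\|_2^2\big)=\sum_v\big(\|x_v\|_0-\|c_v\|_2^2\big).$$

Therefore

$$F(X)=\sum_v\Big\{\tau_v\|y_v-A_vx_v\|_2^2+2\lambda\|x_v\|_1+2\mu\|x_v\|_0-\mu\|c_v\|_2^2\Big\}. \tag{4}$$

We need only one fact about thresholding.

**Lemma 1.** *For $z\in\mathbb R$ and $s\in[0,1]$, the number $T(z,s)$ minimizes $\varphi(\xi)=(\xi-z)^2+2\lambda|\xi|+2\mu(1-s)\mathbb{1}(\xi)$ over $\mathbb R$.*

Indeed, let $r=\max\{|z|-\lambda,0\}$ and $\theta=\sqrt{2\mu(1-s)}$. For $\xi\ne0$,

$$\varphi(\xi)-\varphi(0)\ \ge\ \xi^2-2r|\xi|+\theta^2\ \ge\ \theta^2-r^2.$$

If $r\le\theta$, then $0=T(z,s)$ is a minimizer. If $r>\theta$, the bound is negative and is attained at $\xi=r\operatorname{sgn}(z)=T(z,s)$. This proves the lemma.

Now fix $t\ge1$. We drop hats and time arguments, and mark quantities at time $t+1$ with a prime. By step 1 and $\tau_v\|A_v\|_2^2\le1$, the first term of (4) changes by

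$$\begin{aligned}\tau_v\|y_v-A_vx_v'\|_2^2-\tau_v\|y_v-A_vx_v\|_2^2&=\tau_v\|A_v(x_v'-x_v)\|_2^2-2\langle z_v-x_v,\,x_v'-x_v\rangle\\&\le\|x_v'-z_v\|_2^2-\|x_v-z_v\|_2^2.\end{aligned} \tag{5}$$

Since $t\ge1$, step 3 gives $s_v=\overline{c_v}$. For the last term of (4), identity (1) then yields

$$\sum_v\big(\|c_v'\|_2^2-\|c_v\|_2^2\big)=\sum_v\big(\|c_v'-c_v\|_2^2+2\langle s_v,\,u_v'-u_v\rangle\big). \tag{6}$$

Let $\varphi_{v,i}$ be the function of Lemma 1 for $z=z_{v,i}$ and $s=s_{v,i}$. Substituting (5) and (6) into (4), we obtain

$$F(X')-F(X)\le\sum_{v,i}\big[\varphi_{v,i}(x_{v,i}')-\varphi_{v,i}(x_{v,i})\big]-\mu\sum_v\|c_v'-c_v\|_2^2.$$

No bracket is positive, by step 2 and Lemma 1. This proves (3).

Finally, if $\hat S(t+1)\ne\hat S(t)$, then $c_v'\ne c_v$ for some $v$. The entries of these vectors are integer multiples of $1/d$, so by (3) the cost drops by at least $\mu/d^2$. As $F\ge0$, this happens at most $d^2F(\hat X(1))/\mu$ times. $\square$

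## 4. A NUMERICAL EXAMPLE AND REMARKS

Nothing in this section is needed for the proof of Theorem 1.

**The first iteration.** The restriction to $t\ge1$ cannot be removed. On any regular graph, let $e_1$ be the first coordinate vector and take $A_v=e_1^T$, $y_v=2$, $\tau_v=\lambda=\frac12$ and $\mu=1$. The strict step-size condition of [1] holds. We have $z_v(0)=e_1$ and $\hat x_v(1)=\frac12e_1$ at every node, so

$$F(\hat X(0))=2|\mathcal V|,\qquad F(\hat X(1))=\Big(\frac98+1+\frac12\Big)|\mathcal V|=\frac{21}{8}|\mathcal V|.$$

The cause is that $\hat s_v(0)$ is not the double average of $\mathbb{1}(\hat x_v(0))$. For any initialization that does satisfy this relation, the proof gives (3) at $t=0$ as well.

The increase is bounded under the hypotheses of Theorem 1. At $t=0$, inequality (5) and Lemma 1 with $s=1$ give

$$\tau_v\|y_v-A_v\hat x_v(1)\|_2^2+2\lambda\|\hat x_v(1)\|_1\le\tau_v\|y_v\|_2^2.$$

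By (4), the number of changes in Theorem 1 is thus at most

$$d^2\Big(2n|\mathcal V|+\frac1\mu\sum_v\tau_v\|y_v\|_2^2\Big).$$

**Individual supports.** The argument of [1] passes through the stabilization of each $\mathbb{1}(\hat x_v(t))$, although this is not part of its statement. If $\tau_v\|A_v\|_2^2<1$ for all $v$, the jump argument of [1] recovers this fact from our computation. Keeping the slack in (5) adds $\sum_v(1-\tau_v\|A_v\|_2^2)\|x_v'-x_v\|_2^2$ to the lower bound in (3). If $x_{v,i}=0$, then $c_{w,i}\le1-1/d$ for all $w\in\mathcal N_v$, and hence $s_{v,i}\le1-1/d$. In that case $x_{v,i}'\ne0$ forces $|x_{v,i}'|^2>2\mu/d$. Each entry therefore leaves zero only finitely often, so its indicator is eventually constant.

**Non-regular graphs.** Algorithm 1 is defined on any finite undirected graph. Put $d_v=|\mathcal N_v|$, and define $\widetilde F\ge0$ by replacing $d$ with $d_v$ in the $v$-th summand of (2) and multiplying that summand by $d_v$. Identity (1) holds with weight $d_v$ on the $v$-th term, and node $v$ lies in $d_v$ neighborhoods. Hence (4) and (6) hold with the same weights, while (5) and Lemma 1 are unchanged. If $\tau_v\|A_v\|_2^2\le1$ for all $v$, we get, for $t\ge1$,

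$$\widetilde F(X)-\widetilde F(X')\ge\mu\sum_vd_v\|c_v'-c_v\|_2^2.$$

Each change of $\hat S$ now costs at least $\mu/\max_vd_v$, so $\hat S(t)$ is again eventually constant.

## 5. CONCLUSIONS

Both parts of the convergence theorem for DiT follow from inequality (3), valid on regular graphs for $t\ge1$ and $\tau_v\|A_v\|_2^2\le1$. The decrease comes from the consensus term, so no margin in the step size is required. In particular, the result covers the choice $\tau_v=\|A_v\|_2^{-2}$ used in simulations in [1]. Our bound counts the changes of the support estimates and does not locate the last one. As in [1, Theorem 1], the limit is not asserted to be the true support or to be common to all nodes.
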